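# The complexity of general LCPs whose handicap is bounded near the central path

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point algorithms for general linear complementarity problems (LCPs) use the $\mathcal P_*(\kappa)$ property through an estimate on Newton directions near the central path. We study what any algorithm can achieve from this local information. Assume that a well centered interior point is given, and that the estimate holds with parameter $\tilde\kappa$ at all positive pairs within a factor $1+\tilde\kappa^\beta$ of the central path starting there, where $\beta$ is a fixed rational number. For $-1/2\le\beta\le0$ we solve the LCP in time $\tilde\kappa^{1/2-\beta}$ times a polynomial in the input length. Under the Strong Exponential Time Hypothesis, no deterministic algorithm has a smaller exponent. Thus the classical linear dependence on the handicap is optimal for $\beta=-1/2$, and the square root dependence is optimal for $\beta=0$. Finding a solution is NP-hard for every $\beta<1/2$. An EP theorem (a solution, or a short proof that the assumption fails) holds for $\beta\ge1/2$ and, unless NP = coNP, for no smaller $\beta$. For $\beta\ge1$ the problem is polynomially equivalent to the $\mathcal P$-matrix LCP. Our hard matrices are not sufficient, so we obtain no lower bound for sufficient LCPs.

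**Keywords:** linear complementarity problem, $\mathcal P_*$-matrix, handicap, interior point method, EP theorem, fine-grained complexity.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $\mathbf q\in\mathbb R^n$, the *linear complementarity problem* (LCP) asks for vectors $\mathbf x,\mathbf s$ with
$$-M\mathbf x+\mathbf s=\mathbf q,\qquad \mathbf{xs}=\mathbf 0,\qquad \mathbf x,\mathbf s\ge\mathbf 0. \tag{1}$$
The problem is NP-complete in general. Kojima et al. [12] solved it by an interior point method (IPM) when $M$ is a $\mathcal P_*(\kappa)$-*matrix*, that is, when
$$\mathbf x^TM\mathbf x+4\kappa\sum_i\max\{0,x_i(M\mathbf x)_i\}\ge0\quad\text{for all }\mathbf x. \tag{2}$$
The least such $\kappa\ge0$ is the *handicap* of $M$. It is finite exactly for sufficient matrices [15]. The known iteration bounds were linear in $\kappa$ until Ma, Végh and Vladu [13] obtained a dependence on $\sqrt\kappa$. A polylogarithmic dependence would give a polynomial algorithm for all sufficient LCPs [5].

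Illés, Nagy and Terlaky [9] extended IPMs to arbitrary matrices. Their result is an EP (existentially polynomial-time) theorem in the sense of [4]: one of several alternatives holds, and each has a certificate of polynomial size.

**Theorem 1** ([9, Theorem 23]) *Given rational $M$ and $\mathbf q$, an interior point and a bound $\tilde\kappa$, one can find a solution of (1), or a certificate that $M\notin\mathcal P_*(\tilde\kappa)$, in time polynomial in $\tilde\kappa$ and the input length.*

The idea behind this theorem is that an IPM needs (2) only through an estimate on Newton directions at the points it visits. This raises two questions. How fast can an LCP be solved when only this local estimate is available? How far from the central path must the estimate hold before the problem behaves like a sufficient LCP?

We assume that a well centered starting point is given, and that the estimate holds with parameter $\tilde\kappa$ within a factor $1+r$ of the central path starting there (Definition 4). For $r=\tilde\kappa^\beta$ with fixed rational $\beta$, our results are as follows. Factors polynomial in the input length are omitted, and SETH is the Strong Exponential Time Hypothesis [10].

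| Radius | Time (Theorem 9) | Complexity (Theorems 13–15) |
|---|---|---|
| $r=0$ or $\beta\le-\frac12$ | $\tilde\kappa$ | NP-hard; exponent optimal under SETH |
| $-\frac12\le\beta\le0$ | $\tilde\kappa^{1/2-\beta}$ | NP-hard; exponent optimal under SETH |
| $0<\beta<\frac12$ | $\tilde\kappa^{1/2}$ | NP-hard; exponent at least $\frac12-\beta$ under SETH |
| $\beta\ge\frac12$ | $\tilde\kappa^{1/2}$ | EP theorem; threshold sharp unless NP = coNP |
| $\beta\ge1$ | $\tilde\kappa^{1/2}$ | equivalent to the $\mathcal P$-matrix LCP |

The lower bounds apply to all deterministic algorithms. Under SETH, the improvement in [13] could not have been derived from the estimate on the central path alone. Likewise, an exponent below $1/2$ cannot be derived from the estimate within a constant factor of the path. These bounds concern finding a solution. Our hard matrices are not sufficient, so the bounds do not apply to the task of Theorem 1, in which any violation of (2) is an acceptable answer.

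We know of no earlier lower bound in terms of a handicap that holds for all algorithms. Long central paths, as in [1], restrict path-following methods only. Our construction uses several known ideas: paths that simulate computations [7, 8], circuits encoded by optimality conditions [6], the doubling of Klee and Minty [11], and reversible computation [2]. The new ingredients are a simulation with the smallest possible handicap, up to polynomial factors, and an exact identity that moves this simulation into a narrow tube. The square root bound for sufficient matrices is due to [13]. We give a separate proof because we need a local version, and we do not optimize its dependence on $n$.

Section 2 introduces the local handicap. Section 3 presents the algorithm and Section 4 the lower bounds. Section 5 treats large radii. Two facts about encoding lengths are proved in the Appendix.

**Notations:** Products, quotients and functions of vectors are taken coordinatewise. The vector of ones is $\mathbf e$, and $\mathbf e_i$ is the $i$th unit vector. A *pair* is a vector $\mathbf z=(\mathbf x,\mathbf s)\in\mathbb R^{2n}$, and $\mathcal F^0$ is the set of positive pairs with $\mathbf s=M\mathbf x+\mathbf q$. For positive pairs and $\mu>0$ let
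$$\delta(\mathbf z,\mathbf z')=\|\ln\mathbf z-\ln\mathbf z'\|_\infty,\qquad \operatorname{err}(\mathbf z,\mu)=\|\mathbf{xs}/\mu-\mathbf e\|_\infty .$$
A *$\mu$-center* is a point of $\mathcal F^0$ with $\mathbf{xs}=\mu\mathbf e$. A *direction* is a pair $(\Delta\mathbf x,\Delta\mathbf s)$ with $\Delta\mathbf s=M\Delta\mathbf x$. Unmarked norms are Euclidean.

## 2 The local handicap and the Newton step

The Newton system at a positive pair $\mathbf z$ is
$$-M\Delta\mathbf x+\Delta\mathbf s=\mathbf 0,\qquad \mathbf s\Delta\mathbf x+\mathbf x\Delta\mathbf s=\mathbf a. \tag{3}$$
With $\mathbf z$ and a direction we associate the vectors
$$\mathbf d^x=\sqrt{\mathbf s/\mathbf x}\,\Delta\mathbf x,\qquad \mathbf d^s=\sqrt{\mathbf x/\mathbf s}\,\Delta\mathbf s,\qquad \mathbf p=\mathbf d^x+\mathbf d^s,\qquad \mathbf w=\mathbf d^x-\mathbf d^s .$$
Thus $\mathbf p=\mathbf a/\sqrt{\mathbf{xs}}$ and $\mathbf p^2-\mathbf w^2=4\Delta\mathbf x\Delta\mathbf s$.

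**Definition 2** *The local handicap $\kappa(\mathbf z)$ is the least $\kappa\ge0$ such that every direction satisfies*
$$\Delta\mathbf x^T\Delta\mathbf s\ge-\kappa\|\mathbf p\|^2, \tag{4}$$
*and is $\infty$ if there is no such $\kappa$. Equivalently, $\chi(\mathbf z)=\sqrt{1+4\kappa(\mathbf z)}$ is the least $\chi\ge1$ such that $\|\mathbf w\|\le\chi\|\mathbf p\|$ for every direction.*

Inequality (4) is the estimate whose failure is detected in [9, Lemma 12]. If $\kappa(\mathbf z)$ is finite, then (3) is nonsingular and
$$\|\mathbf d^x\|,\ \|\mathbf d^s\|\le\chi(\mathbf z)\|\mathbf p\|. \tag{5}$$
For rational data, (4) says that a rational quadratic form is positive semidefinite. Hence in polynomial time we can verify it or find a direction that violates it. The next fact goes back to [12]; see also [13, Theorem 1.1].

**Proposition 3** *The handicap of $M$ is the supremum of $\kappa(\mathbf z)$ over all positive pairs. A direction violating (4) also violates (2).*

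**Proof:** For a fixed direction, the infimum of $p_i^2$ over $x_i,s_i>0$ is $4\max\{0,\Delta x_i\Delta s_i\}$. ■

An *instance* consists of rational $M$, $\mathbf q$, $\mathbf z^0\in\mathcal F^0$, $\mu^0>0$ and an integer $\tilde\kappa\ge1$. Its binary encoding length is $L$.

**Definition 4** *An instance is $(\tilde\kappa,r)$-regular if there is a continuous curve of $\mu$-centers $\mathbf z(\mu)$, $0<\mu\le\mu^0$, such that*

1. *$\delta(\mathbf z^0,\mathbf z(\mu^0))\le2^{-18}/(\tilde\kappa n^2)$;*
2. *$\kappa(\mathbf z)\le\tilde\kappa$ for every positive pair with $\delta(\mathbf z,\mathbf z(\mu))\le\ln(1+r)$ for some $\mu$.*

We call this curve the central path. The LCP may have other centers, about which nothing is assumed.

**Lemma 5** *Let $\mathbf p,\mathbf w$ and $\mathbf p',\mathbf w'$ belong to the same direction at positive pairs $\mathbf z$ and $\mathbf z'$. Then*

*(a) $|\mathbf p|\le|\mathbf p'|+\delta(\mathbf z,\mathbf z')|\mathbf w|$ and $|\mathbf w'|\le|\mathbf w|+|\mathbf p'|$;*

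*(b) $|\mathbf w|\le|\Delta\mathbf x/c-c\,\Delta\mathbf s|+|\mathbf p|$ for every $c>0$;*

*(c) if $\delta(\mathbf z,\mathbf z')\le1/(2\chi(\mathbf z))$, then $\chi(\mathbf z')\le3\chi(\mathbf z)$.*

**Proof:** Write $\sqrt{\mathbf x'/\mathbf s'}=\exp(\mathbf t)\sqrt{\mathbf x/\mathbf s}$, so that $\|\mathbf t\|_\infty\le\delta(\mathbf z,\mathbf z')$. Direct calculation gives
$$\mathbf p=\mathbf p'/\cosh\mathbf t+\mathbf w\tanh\mathbf t,\qquad \mathbf w'=\mathbf w/\cosh\mathbf t-\mathbf p'\tanh\mathbf t,$$
which proves (a). Part (b) is the second inequality of (a) for the pairs $(c\,\mathbf e,\mathbf e/c)$ and $\mathbf z$. In (c), part (a) gives $\|\mathbf w\|\le\chi(\mathbf z)\|\mathbf p'\|+\|\mathbf w\|/2$, and hence $\|\mathbf w'\|\le(2\chi(\mathbf z)+1)\|\mathbf p'\|$. ■

From now on let $\bar\chi=\lceil7\sqrt{\tilde\kappa}\,\rceil$, so that $3\sqrt{1+4\tilde\kappa}\le\bar\chi\le8\sqrt{\tilde\kappa}$. The next lemma shows that the estimate on a ball controls feasible points at twice its radius.

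**Lemma 6** *Let $\mathbf z$ be a $\mu$-center, and let $\chi\le\bar\chi$ hold within distance $R$ of $\mathbf z$. If $\mathbf z'\in\mathcal F^0$, $\delta(\mathbf z,\mathbf z')\le2R$ and $\operatorname{err}(\mathbf z',\mu)\le\varepsilon\le1/2$, then*
$$\sinh\big(\tfrac12\delta(\mathbf z,\mathbf z')\big)\le\bar\chi\sqrt n\,\varepsilon .$$

**Proof:** Let $\alpha_i=x_i'/x_i$ and $\alpha_i'=s_i'/s_i$. Put $h_i=\sqrt{\alpha_i}$ if $\alpha_i\ge\alpha_i'$, and $h_i=1/\sqrt{\alpha_i'}$ otherwise. The pair $(\mathbf{hx},\mathbf s/\mathbf h)$ is within distance $R$ of $\mathbf z$. At this pair consider the direction $\mathbf z'-\mathbf z$. If $\alpha_i\ge\alpha_i'$, then
$$d_i^x=2\sqrt\mu\,\sinh\tfrac{\ln\alpha_i}2,\qquad d_i^s=2\sqrt{\mu\alpha_i\alpha_i'}\,\sinh\tfrac{\ln\alpha_i'}2,\qquad p_i=\sqrt\mu\,\frac{\alpha_i\alpha_i'-1}{\sqrt{\alpha_i}} .$$
The other case is symmetric. Since $\alpha_i\alpha_i'\ge1/2$, we get $\|\mathbf p\|\le2^{1/4}\varepsilon\sqrt{n\mu}$. Now apply (5). ■

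**Corollary 7** *In a $(\tilde\kappa,r)$-regular instance, $\chi\le\bar\chi$ holds within distance $\bar R=\max\{1/\bar\chi,\ln(1+r)\}$ of the central path. If $(1-\varepsilon)\mu\le\mu'\le\mu\le\mu^0$, where $\varepsilon\le1/2$ and $\bar\chi\sqrt n\,\varepsilon<\sinh\bar R$, then*
$$\sinh\big(\tfrac12\delta(\mathbf z(\mu),\mathbf z(\mu'))\big)\le\bar\chi\sqrt n\,\varepsilon .$$

**Proof:** The first claim follows from Lemma 5(c). By Lemma 6, the distance from $\mathbf z(\mu)$ cannot equal $2\bar R$ in the given range. By continuity it stays below $2\bar R$, so Lemma 6 applies throughout. ■

## 3 An interior point algorithm in EP form

Let $r\ge0$ be rational, and count its encoding length in $L$. An irrational radius can first be rounded down to a power of two. Put
$$R=\max\Big\{\frac1{\bar\chi},\frac{\min(r,1)}2\Big\},\quad \theta=\frac R{2^{10}\bar\chi n^2},\quad h=\frac R8,\quad B=\frac h{16n},\quad J=\Big\lceil\log_2\frac2\theta\Big\rceil .$$

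A step changes $\mathbf{xs}$ by exactly $\mathbf a$ if it solves (3) at the pair $(\mathbf x+\Delta\mathbf x,\mathbf s)$. We find such a step by fixed point iteration. For the current iterate let $\mathbf z[\mathbf y]=(\mathbf x(\mathbf e+\mathbf y),\mathbf s)$. Let $F(\mathbf y)=\Delta\mathbf x/\mathbf x$, where $\Delta\mathbf x$ solves (3) at $\mathbf z[\mathbf y]$.

To *test* $\mathbf y$ means to verify, for every $i$, that

- $\chi\le\bar\chi$ holds at $\mathbf z[\mathbf y]$ and at $\mathbf z[\mathbf y+h\mathbf e_i]$;
- system (3) is nonsingular at $\mathbf z[\mathbf y+t\mathbf e_i]$ for all $|t|\le h$.

The determinant is affine in $t$. Therefore a test takes polynomial time, and a failed test gives a rational pair with $\chi>\bar\chi$. The number $\mu_{\min}=2^{-\operatorname{poly}(L)}$ comes from Lemma 16 in the Appendix.

**Secant path-following algorithm**

**Input:** a radius $r$; an instance with $\operatorname{err}(\mathbf z^0,\mu^0)\le\theta$.

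**begin**
&emsp;$\mathbf z:=\mathbf z^0$, $\mu:=\mu^0$;
&emsp;**while** $\mu>\mu_{\min}$ **do**
&emsp;&emsp;choose $\mu^+\in[(1-\theta)\mu,(1-\theta/2)\mu]$ of encoding length $\operatorname{poly}(L)$;
&emsp;&emsp;$\mathbf a:=\mu^+\mathbf e-\mathbf{xs}$, $\mathbf y^{-1}:=\mathbf y^0:=\mathbf 0$;
&emsp;&emsp;**for** $j=0,\dots,J$ **do**
&emsp;&emsp;&emsp;test $(y^j_1,\dots,y^j_i,y^{j-1}_{i+1},\dots,y^{j-1}_n)$ for $i=0,\dots,n$;
&emsp;&emsp;&emsp;**if** a test fails **then return** the pair with $\chi>\bar\chi$;
&emsp;&emsp;&emsp;solve (3) at $\mathbf z[\mathbf y^j]$;
&emsp;&emsp;&emsp;$\mathbf y^{j+1}:=F(\mathbf y^j)$, rounded toward zero to multiples of $2^{-J}$;
&emsp;&emsp;$\mathbf x:=\mathbf x+\Delta\mathbf x$ (rounded), $\mathbf s:=M\mathbf x+\mathbf q$, $\mu:=\mu^+$;
&emsp;**return** the solution given by Lemma 16;
**end.**

The last rounding is so fine that every coordinate of the new pair has relative error at most $\theta/8$.

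**Lemma 8** *Suppose that $\mathbf z\in\mathcal F^0$ and $\operatorname{err}(\mathbf z,\mu)\le\theta$. Every pair examined in the iteration is of the form $\mathbf z[\mathbf y]$ with $\|\mathbf y\|_\infty\le R/4$. If no test fails, the new iterate $\mathbf z^+\in\mathcal F^0$ satisfies $\operatorname{err}(\mathbf z^+,\mu^+)\le\theta$ and $\delta(\mathbf z,\mathbf z^+)\le R/32$.*

**Proof:** We have $\|\mathbf a\|\le2\theta\mu\sqrt n$. If $\|\mathbf y\|_\infty\le1/2$ and $\chi(\mathbf z[\mathbf y])\le\bar\chi$, then $\|\mathbf p\|\le4\theta\sqrt{n\mu}$, and (5) gives
$$\|\Delta\mathbf x/\mathbf x\|_\infty,\ \|\Delta\mathbf s/\mathbf s\|_\infty\le8\bar\chi\theta\sqrt n\le B. \tag{6}$$
By induction $\|\mathbf y^j\|_\infty\le B$. The first claim follows from $h+B\le R/4$.

Let $\mathbf y$ pass its test. Changing $y_i$ changes one row of (3), so the Sherman–Morrison formula gives
$$F(\mathbf y+t\mathbf e_i)=F(\mathbf y)+\frac t{1+ct}\,\mathbf g$$
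for some $c$ and $\mathbf g$, where $1+ct$ is the ratio of the determinants. Nonsingularity yields $|c|<1/h$. Using (6) at $t=0$ and $t=h$, we get $\|\mathbf g\|_\infty\le4B/h$. Hence for $|t|\le h/2$ the value of $F$ changes by at most $8B|t|/h=|t|/(2n)$.

Passing from $\mathbf y^{j-1}$ to $\mathbf y^j$ one coordinate at a time, we obtain
$$\|\mathbf y^{j+1}-\mathbf y^j\|_\infty\le\tfrac12\|\mathbf y^j-\mathbf y^{j-1}\|_\infty+2^{1-J}.$$
Therefore $\|F(\mathbf y^J)-\mathbf y^J\|_\infty\le2^{3-J}$. The last direction satisfies
$$(\mathbf x+\Delta\mathbf x)(\mathbf s+\Delta\mathbf s)=\mu^+\mathbf e+\mathbf x\,\big(F(\mathbf y^J)-\mathbf y^J\big)\,\Delta\mathbf s .$$
By (6), the error before rounding is at most $2^{-J}\le\theta/2$. Rounding adds at most $\theta/2$. Finally, $\delta(\mathbf z,\mathbf z^+)\le2B+\theta/4\le R/32$. ■

**Theorem 9** *On every instance with $\operatorname{err}(\mathbf z^0,\mu^0)\le\theta$, the algorithm stops after*
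$$\min\Big\{\tilde\kappa,\ \frac{\sqrt{\tilde\kappa}}{\min(r,1)}\Big\}\cdot\operatorname{poly}(L)$$
*bit operations, where the minimum is $\tilde\kappa$ if $r=0$. It returns a solution of (1), or a pair with local handicap above $\tilde\kappa$, which certifies that $M\notin\mathcal P_*(\tilde\kappa)$. Every $(\tilde\kappa,r)$-regular instance satisfies the input condition, and on it the algorithm returns a solution.*

**Proof:** There are $\theta^{-1}\operatorname{poly}(L)$ iterations. Each completed iteration has verified $\chi(\mathbf z)\le\bar\chi$. By Lemmas 17 and 8, the coordinates of the next iterate lie between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$. So a fixed polynomial number of digits suffices for the rounding, and the time bound follows.

Let the instance be regular. Since $\theta\ge2^{-16}/(\tilde\kappa n^2)$, the input condition holds. We show by induction that $\delta(\mathbf z,\mathbf z(\mu))\le R/512$. This is true at the start. By Corollary 7, the center moves by at most $R/512$ in one iteration. By Lemma 8, $\mathbf z^+$ is then within distance $2R$ of $\mathbf z(\mu^+)$, and Lemma 6 improves this to $R/512$. Consequently every examined pair is within distance $R/2+R/512\le\bar R$ of the central path, and no test fails. ■

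## 4 Lower bounds for all algorithms

Let $\Phi$ be a CNF formula in $k$ variables. We write assignments as vectors in $\{-1,1\}^k$. We assume that $-\mathbf e$ does not satisfy $\Phi$, since this case can be checked directly. We construct an LCP whose central path runs through all $2^k$ assignments and stores the first satisfying one.

### 4.1 A central path that searches

A *gate* has two inputs $A,A'$, which are affine functions of $\mathbf x$. It consists of a complementary pair $(x_j,s_j)$ and the row $s_j=x_j-(A-A')$. Its *output* is $A'+x_j$. If $x_j,s_j\ge0$ and $x_js_j=\tau^2$ with $\tau\ge0$, the output equals
$$\tfrac12\Big(A+A'+\sqrt{(A-A')^2+4\tau^2}\Big),$$
which exceeds the larger input by an amount in $[0,\tau]$. We denote the output by $\operatorname{Max}(A,A')$, and put $\operatorname{Min}(A,A')=-\operatorname{Max}(-A,-A')$.

Fix a direction, and take $\mathbf p$ at a positive pair $\mathbf z'$. The increment of the output is
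$$\vartheta\,\Delta A+(1-\vartheta)\Delta A'+f,\qquad \vartheta=\frac{x_j'}{x_j'+s_j'},\qquad f=\frac{\sqrt{x_j's_j'}}{x_j'+s_j'}\,p_j . \tag{7}$$
Note that $|f|\le|p_j|/2$. If the inputs differ by at least $1$, we call the smaller input of a Max, or the larger input of a Min, *blocked*. When $x_js_j=\tau^2$ and $(x_j',s_j')$ is within a factor $\rho$ of $(x_j,s_j)$, a blocked input has weight at most $(\rho\tau)^2$ in (7).

Boolean circuits are built from Max, Min and sign changes. Let $N\ge k$ be the total number of gates defined below. It is polynomial in the size of $\Phi$. Fix an integer $\rho\ge1$ and put
$$\tau_0=\frac1{16N\rho},\qquad \mu^0=\tau_0^2,\qquad \lambda=2+\frac2k,\qquad \Lambda=\frac{10\cdot2^k}{\tau_0}.$$

*The clock.* Pair $0$ has the row $s_0=x_0$, so $x_0=\tau$ at a $\tau^2$-center. Gates $1,\dots,k$ compute
$$u_1=8x_0/\tau_0-6,\qquad u_{j+1}=1+\lambda\big(\operatorname{Max}(u_j,-u_j)-1\big).$$

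*The registers.* For an assignment $\boldsymbol\sigma$, let $\pi_{\boldsymbol\sigma}$ be the involution of $\{-1,1\}^k$ that swaps $-\mathbf e$ and $\boldsymbol\sigma$ if $\boldsymbol\sigma$ satisfies $\Phi$, and is the identity otherwise. Let $\Pi$ be a Boolean circuit for $(\boldsymbol\sigma,\boldsymbol\xi)\mapsto\pi_{\boldsymbol\sigma}(\boldsymbol\xi)$, and let $\mathbf u=(2k+2)(u_1,\dots,u_k)$. There are two registers $\mathbf y^+,\mathbf y^-\in\mathbb R^k$. For $\iota=\pm1$, $t=\iota u_{k+1}$ and $1\le i\le k$, further gates compute
$$\begin{aligned}Y_i^\iota&=\operatorname{Max}\big(\operatorname{Min}(1+4t,\ y_i^\iota),\ \operatorname{Min}(1-4t,\ \Pi_i(\mathbf u,\mathbf y^{-\iota}))\big),\\ G_i^\iota&=\operatorname{Max}\big(\operatorname{Min}(4Y_i^\iota,\ \operatorname{Min}(1,4+6t)),\ -1\big).\end{aligned} \tag{8}$$
The output $G_i^\iota$ has the form $x_j-1$. We define $y_i^\iota$ to be this affine function, which closes the loop $\mathbf y=\mathbf G$.

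*The guard.* Let $\varphi$ be the output of the formula $\Phi$, built from gates, on the input $\mathbf y^+$. The last pair $(x_*,s_*)$ has the row
$$s_*=\varphi-\tfrac12+\Lambda x_0 .$$
The variable $x_*$ occurs in no row.

These rows define an LCP of the form (1), which we call $\mathrm{LCP}_\rho$. In any solution $x_0=0$, all gates are exact, and $\varphi\ge1/2$. Hence the signs of $\mathbf y^+$ satisfy $\Phi$, with zeros resolved arbitrarily.

**Lemma 10** *For $0<\tau\le\tau_0$ there are positive values of all pairs other than the guard, continuous in $\tau$, that satisfy their rows and $x_js_j=\tau^2$, and have the following properties.*

*(a) For all $i$ and $\iota$, one of the last two gates of $G_i^\iota$ blocks the input that carries $Y_i^\iota$.*

*(b) We have $s_*\ge\Lambda\tau/2$ if $\tau\ge\tau_0/2$, and for all $\tau$ if $\Phi$ is satisfiable.*

**Proof:** Fix $\tau$ and regard $u_1$ as a free variable. The clock iterates the map $u\mapsto1+\lambda(\sqrt{u^2+\tau^2}-1)$. The preimage of $[-1,1]$ under this map consists of one positive and one negative interval. On both of them $1/(2k+2)\le|u|\le1$, and each is mapped homeomorphically onto $[-1,1]$.

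By induction, the set of $u_1$ with $|u_{k+1}|\le1$ consists of $T=2^k$ disjoint closed intervals in $[-1,1]$, one for each sign vector of $\mathbf u$. On each interval all coordinates of $\mathbf u$ have absolute value at least $1$, and $u_{k+1}$ runs monotonically through $[-1,1]$. Number the intervals $I_1,\dots,I_T$ from the right, with sign vectors $\boldsymbol\sigma_1,\dots,\boldsymbol\sigma_T$. Their endpoints are continuous in $\tau$, so this order does not depend on $\tau$. Let $K_0,\dots,K_T$ be the complementary open intervals, also numbered from the right. Then $(-1)^\nu u_{k+1}>1$ on $K_\nu$.

Put $\boldsymbol\xi_0=-\mathbf e$ and $\boldsymbol\xi_\nu=\pi_{\boldsymbol\sigma_\nu}(\boldsymbol\xi_{\nu-1})$. If $\Phi$ is satisfiable, then $\boldsymbol\xi_T$ is the first satisfying $\boldsymbol\sigma_\nu$, because later swaps do not move it. We say that register $\iota=(-1)^\nu$ *stores* $\boldsymbol\xi_\nu$ on $I_\nu\cup K_\nu\cup I_{\nu+1}$, where $I_0=I_{T+1}=\emptyset$. Thus a register stores a vector exactly when its $t$ is at least $-1$. On $I_\nu$, the involution $\pi_{\boldsymbol\sigma_\nu}$ maps each of the two stored vectors to the other.

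Now let $u_1=8\tau/\tau_0-6$. Define the ideal value
$$\bar y_i^\iota=\max\{-1,\min\{1,4+6t\}\}$$
if register $\iota$ stores a vector whose $i$th coordinate is $1$, and $\bar y_i^\iota=-1$ otherwise. Both formulas give $-1$ for $t\le-5/6$, so $\bar{\mathbf y}$ is continuous in $\tau$.

Open the loop, and evaluate the gates at an arbitrary $\mathbf y$ with $\|\mathbf y-\bar{\mathbf y}\|_\infty\le1/4$. Suppose first that $t\ge-1$, and let $\xi$ be the stored $i$th coordinate. If $t\ge-1/2$, then $\xi y_i^\iota\ge3/4$. If $t\le1/2$, the same holds for the other register, so exact gates would give $\xi\Pi_i\ge3/4$.

It follows that exact gates would give $\xi Y_i^\iota\ge3/4$. Indeed, for $\xi=1$ use the first Min in (8) if $t\ge0$, and the second if $t\le0$. For $\xi=-1$, each Min has an input that is at most $-3/4$. The actual gates add an error of at most $N\tau\le1/16$, so $4\xi Y_i^\iota\ge2$.

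If $\xi=1$, the input $4Y_i^\iota$ is therefore blocked at its Min. If $\xi=-1$, or if $t<-1$, the first input of the final Max is at most $-2$ and is blocked. In every case $|G_i^\iota-\bar y_i^\iota|\le3\tau<1/4$.

So $\mathbf G$ maps the box around $\bar{\mathbf y}$ into itself. By (7) with $f=0$, its derivative has $\ell_\infty$ operator norm at most $4\tau^2<1/2$. Hence it has a unique fixed point in the box. Uniqueness and compactness make this point continuous in $\tau$. This proves (a).

At the fixed point $\varphi\ge-2$, which gives (b) for $\tau\ge\tau_0/2$. For $\tau\le\tau_0/2$ we have $u_1\in K_T$ and $\bar{\mathbf y}^+=\boldsymbol\xi_T$. If $\Phi$ is satisfiable, then $\varphi\ge1-3\tau-N\tau>1/2$, and (b) follows. ■

For satisfiable $\Phi$, setting $x_*=\tau^2/s_*$ gives a continuous curve of centers $\mathbf z(\tau^2)$, $0<\tau\le\tau_0$. The center $\mathbf z(\mu^0)$ exists for every $\Phi$.

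### 4.2 Wide neighborhoods

Below, $P$ denotes a polynomial in $N$, which may grow from line to line and is independent of all other parameters. Give pair $j$ the *level* $\ell_j=\min(j,k)$, for $0\le j\le N$.

**Lemma 11** *Let $\Phi$ be satisfiable, and let $\delta(\mathbf z',\mathbf z(\mu))\le\ln\rho$ for some $\mu$. For a direction, take $\mathbf p$ at $\mathbf z'$ and put $E=\sum_{j=0}^N2^{-\ell_j}|p_j|$. Then*
$$|\Delta x_0|\le E,\qquad |\Delta x_j|,\,|\Delta s_j|\le P\rho\,2^{\ell_j}E\quad(0\le j\le N),\qquad |\Delta\varphi|\le P\rho\,2^kE. \tag{9}$$
*Moreover, $\chi(\mathbf z')\le P\rho\,2^k$.*

**Proof:** Since $\Delta s_0=\Delta x_0$, we have $|\Delta x_0|\le|p_0|/2$, and so $|\Delta u_1|\le64N\rho|p_0|$. By (7), $|\Delta u_{j+1}|\le\lambda(|\Delta u_j|+|p_j|)$. As $\lambda^j\le3\cdot2^j$ for $j\le k$, this gives $|\Delta u_j|\le P\rho\,2^jE$.

Let $Z$ be the largest absolute increment among $\mathbf u$, $1\pm4t$ and $4+6t$, plus $\sum_{j=k+1}^N|p_j|$. Then $Z\le P\rho\,2^kE$. Formula (7) gives $|\Delta Y_i^\iota|\le\|\Delta\mathbf y\|_\infty+Z$. By Lemma 10(a),
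$$\|\Delta\mathbf y\|_\infty\le4(\rho\tau)^2\big(\|\Delta\mathbf y\|_\infty+Z\big)+Z .$$
Since $4(\rho\tau)^2\le1/2$, we get $\|\Delta\mathbf y\|_\infty\le3Z$. All inputs and outputs of the gates $j>k$ therefore have increments $O(Z)$, and (9) follows.

For $j\le N$, Lemma 5(b) bounds $|w_j|$ by $|\Delta x_j-\Delta s_j|+|p_j|$. For the guard, Lemma 10(b) gives $\sqrt{x_*'/s_*'}\le2\rho/\Lambda$. Since $w_*=p_*-2d_*^s$,
$$|w_*|\le|p_*|+\frac{4\rho}\Lambda|\Delta\varphi|+4\rho|\Delta x_0|. \tag{10}$$
Together with (9) and $\Lambda\ge4\rho$, these bounds give $\|\mathbf w\|\le P\rho\,2^k\|\mathbf p\|$. ■

### 4.3 Narrow neighborhoods

Lemma 11 fits $2^k$ steps of search into a handicap of about $4^k$. To lower the handicap, we shrink the motion of the fast gates. Shrinking a gate by a factor $\eta$ multiplies its speed by $\eta$ and its sensitivity to errors by $\eta^{-2}$. We balance these effects level by level.

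Fix an integer $m$ with $0\le m\le k/2$, and put $\eta_j=2^{-\min(m,\lceil\ell_j/2\rceil)}$. Start from $\mathrm{LCP}_1$, and keep pair $0$ and the guard. For each gate $j$ introduce three variables $a_j,b_j,c_j$, and substitute $x_j=(a_j-b_j)/\eta_j$ in all rows. The old $x_j$ and $s_j$ become affine functions of the new variables and are no longer constrained directly. The complementary partners of the new variables are
$$a_j'=a_j-\eta_j(x_j+s_j),\qquad b_j'=\frac{a_j-\eta_js_j}{1+\eta_j^2},\qquad c_j'=x_j+s_j+\Lambda x_0 .$$
This defines an LCP of the form (1) with $n=3N+2$, which we call $\mathrm{LCP}^{(m)}$. Since $b_j=a_j-\eta_jx_j$, we have the identity
$$(1+\eta_j^2)\,b_jb_j'-a_ja_j'=\eta_j^2\,x_js_j . \tag{11}$$

**Lemma 12** *Every solution of $\mathrm{LCP}^{(m)}$ gives a satisfying assignment of $\Phi$. If $\Phi$ is satisfiable, then $\mathrm{LCP}^{(m)}$ has a continuous curve of $\mu$-centers, $0<\mu\le\mu^0$, such that $\chi\le P\,2^{k-m}$ within distance $2^{-m}/P$ of it.*

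**Proof:** In a solution $x_0=0$. Identity (11) gives $x_js_j=0$, and $c_j'\ge0$ gives $x_j+s_j\ge0$. Hence $x_j,s_j\ge0$, and we have a solution of $\mathrm{LCP}_1$.

Given the center $\mathbf z(\mu)$ of $\mathrm{LCP}_1$, let $a_j$ be the positive root of $a_j(a_j-\eta_j(x_j+s_j))=\mu$. Put $b_j=a_j-\eta_jx_j$ and $c_j=\mu/c_j'$. All new variables are positive, and (11) gives $b_jb_j'=\mu$. This defines the curve.

Fix a point of this curve and a direction. Index the pairs of $\mathrm{LCP}^{(m)}$ by $i$. Each inherits $\ell_i$ and $\eta_i$ from its gate, and the guard is treated as having level $k$. Put $\gamma_i=2^{\ell_i}\eta_i$. Then
$$1\le\gamma_i\le2^{k-m},\qquad \gamma_i\eta_i\ge\tfrac12,\qquad \eta_i\ge2^{-m}\ge1/\Lambda. \tag{12}$$
Let $E'=\sum_i|p_i|/(\gamma_i\eta_i)$. The direction induces a direction of $\mathrm{LCP}_1$. Differentiating (11) shows that its coordinate $p_j$ at $\mathbf z(\mu)$ is
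$$\big((1+\eta_j^2)\,p_{b_j}-p_{a_j}\big)/\eta_j^2 .$$
Thus $E\le2E'$, and (9) holds with $\rho=1$.

We claim that
$$|w_i|\le P\gamma_iE'\quad\text{for all }i. \tag{13}$$
First, $|p_i|\le\gamma_iE'$. For pair $0$ and the pairs $(a_j,a_j')$, apply Lemma 5(b) with $c=1$, noting that $a_j-a_j'=\eta_j(x_j+s_j)$. For $(b_j,b_j')$, apply it with $c=\sqrt{1+\eta_j^2}$, for which $b_j/c-cb_j'=\eta_j(s_j-x_j)/c$. For the guard use (10). Since $c_j'\ge\Lambda\tau$, estimate (10) also holds for $(c_j,c_j')$, with $x_j+s_j$ in place of $\varphi$. In each case (9) and (12) give (13).

Now let $\mathbf z'$ be a positive pair at distance $\delta$ from our point. By Lemma 5(a), (12) and (13),
$$E'\le\sum_i\frac{|p_i'|+\delta|w_i|}{\gamma_i\eta_i}\le2\|\mathbf p'\|_1+\delta\,nP\,2^mE' .$$
If $\delta\le2^{-m}/(2nP)$, then $E'\le4\|\mathbf p'\|_1$. Therefore
$$|w_i'|\le|w_i|+|p_i'|\le5P\,2^{k-m}\|\mathbf p'\|_1,$$
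which proves the lemma after enlarging $P$. ■

### 4.4 The lower bound

We use the following consequence of SETH [10]: for no $\varepsilon>0$ can satisfiability of CNF formulas $\Phi$ in $k$ variables be decided deterministically in time $2^{(1-\varepsilon)k}\operatorname{poly}(|\Phi|)$.

**Theorem 13** *Fix a rational $\beta\in[-1/2,1/2)$. From $\Phi$ one can construct in polynomial time an instance with $\tilde\kappa^{1/2-\beta}\le2^k\operatorname{poly}(|\Phi|)$ such that*

*(i) every solution of the LCP gives a satisfying assignment;*

*(ii) if $\Phi$ is satisfiable, the instance is $(\tilde\kappa,\tilde\kappa^\beta)$-regular.*

*Consequently, solving $(\tilde\kappa,\tilde\kappa^\beta)$-regular instances is NP-hard. Under SETH, no deterministic algorithm solves them in time $\tilde\kappa^{1/2-\beta-\varepsilon}\operatorname{poly}(L)$ for any $\varepsilon>0$.*

**Proof:** Let $P\ge2$ be large enough for Lemmas 11 and 12. Recall that $\kappa(\mathbf z)\le\chi(\mathbf z)^2$.

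If $\beta\ge0$, let $\tilde\kappa$ be the least power of two with $\tilde\kappa^{1/2-\beta}\ge4P2^k$. Use $\mathrm{LCP}_\rho$ with an integer $\rho\in[2\tilde\kappa^\beta,4\tilde\kappa^\beta]$. Then $\rho\ge1+\tilde\kappa^\beta$ and $P\rho2^k\le\sqrt{\tilde\kappa}$.

If $\beta<0$, put $C=\max\{4,1/|\beta|\}$, and let $\tilde\kappa$ be the least power of two with $\tilde\kappa\ge P^C2^{k/(1/2-\beta)}$. Use $\mathrm{LCP}^{(m)}$ with $m=\lfloor|\beta|k/(1/2-\beta)\rfloor\le k/2$. Then $\tilde\kappa^\beta\le2^{-m}/P$ and $P2^{k-m}\le\sqrt{\tilde\kappa}$.

It remains to supply $\mathbf z^0$. The center for $\mu^0$ is given by explicit square roots and by the fixed point of the contraction in Lemma 10, where $\bar{\mathbf y}=-\mathbf e$. It can therefore be computed to polynomially many digits in polynomial time, whether or not $\Phi$ is satisfiable. The logarithms of its coordinates are polynomially bounded. Rounding $\mathbf x$ and putting $\mathbf s=M\mathbf x+\mathbf q$ gives a point of $\mathcal F^0$ with the accuracy required in Definition 4. This proves (i) and (ii).

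To decide $\Phi$, run the supposed algorithm up to its time bound and check whether the output solves the LCP. A polynomial algorithm would give P = NP. For $0<\varepsilon<1/2-\beta$, the stated running time is at most $2^{(1-\varepsilon)k}\operatorname{poly}(|\Phi|)$, which contradicts SETH. ■

The instances for $\beta=-1/2$ are also regular for every smaller radius, including $r=0$. So the exponent $1$ in Theorem 9 is optimal there under SETH. Taking $\rho$ constant in Lemma 11 shows in the same way that the exponent $1/2$ is optimal for every constant $r>0$.

## 5 Large neighborhoods

Put $\omega=1/(64n)$. In a $(\tilde\kappa,r)$-regular instance with $r\ge\sqrt{\tilde\kappa}$, we have $\bar\chi\sqrt n\,\omega\le\sqrt{\tilde\kappa}/8<\sinh\bar R$. Corollary 7 and the inequality $\exp(t)\le1+2\sinh t$ for $t\ge0$ give
$$\delta(\mathbf z(\mu),\mathbf z(\mu'))\le2\ln\big(1+\sqrt{\tilde\kappa}/4\big)\quad\text{whenever }(1-\omega)\mu\le\mu'\le\mu\le\mu^0. \tag{14}$$

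### 5.1 The threshold for an EP theorem

We say that an *EP theorem holds for* $\beta$ if there is a polynomial-time checker with two properties:

- Every instance whose LCP has no solution has an accepted certificate of size $\operatorname{poly}(L)$.
- No $(\tilde\kappa,\tilde\kappa^\beta)$-regular instance has an accepted certificate.

A violation of (2) is not enough for this purpose. The certificate must show that a violation occurs near the central path, which may be exponentially long.

**Theorem 14** *Let $\beta$ be rational. An EP theorem holds for every $\beta\ge1/2$. Unless NP = coNP, it holds for no $\beta<1/2$.*

**Proof:** For $\beta<1/2$ we argue as Megiddo [14] did for $\mathcal P$-matrices. The instance of Theorem 13, taken for $\max\{\beta,-1/2\}$, has an accepted certificate exactly when $\Phi$ is unsatisfiable. This gives NP = coNP.

For the first claim it suffices to treat $\beta=1/2$. Then $R=1/2$ in Section 3, and $\bar R=\ln(1+\sqrt{\tilde\kappa})$. If $\operatorname{err}(\mathbf z^0,\mu^0)>\theta$, the instance is not regular and the empty certificate is accepted.

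Otherwise a certificate is a list $(\mathbf z^i,\mu^i)$, $0\le i\le K$, which begins with the given $(\mathbf z^0,\mu^0)$, together with a positive pair $\mathbf z'$. We require that

1. $\mathbf z^i\in\mathcal F^0$, $\operatorname{err}(\mathbf z^i,\mu^i)\le\theta$, and the $\mu^i$ are positive and decreasing;
2. for every $i\ge1$ and every coordinate $j$ there is an $i'<i$ with $\mu^i\ge(1-\omega)\mu^{i'}$ and $2/3\le z_j^i/z_j^{i'}\le3/2$;
3. $\frac34\mathbf z^K\le\mathbf z'\le\frac54\mathbf z^K$ and $\chi(\mathbf z')>\bar\chi$.

The index $i'$ may depend on $j$. This is what allows the list to be short.

Suppose that a regular instance has a certificate. We prove $\delta(\mathbf z^i,\mathbf z(\mu^i))\le2^{-10}$ by induction on $i$; the case $i=0$ is part of Definition 4. The right-hand side of (14) is at most $2\bar R-0.9$. Hence condition 2 gives, for every $j$,
$$|\ln z_j^i-\ln z_j(\mu^i)|\le\ln\tfrac32+2^{-10}+2\bar R-0.9\le2\bar R .$$
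Lemma 6 now bounds the distance by $2\bar\chi\sqrt n\,\theta\le2^{-10}$. It follows that $\mathbf z'$ is within distance $\ln2\le\bar R$ of the central path, which contradicts condition 3.

Now suppose that the LCP has no solution. Then the algorithm of Section 3 returns a pair $\mathbf z'$, which satisfies condition 3 for the last iterate. Divide the iterates greedily into blocks within which $\mu$ stays at least $1-\omega$ times its first value. Let each block begin with the last iterate of the previous block. Since $\theta\le\omega/2$, there are $\operatorname{poly}(L)$ blocks.

In each block keep the first and the last iterate. Also keep every iterate at which some coordinate enters an interval $[1.2^\nu,1.2^{\nu+1})$, $\nu\in\mathbb Z$, that it has not yet visited in this block. All coordinates lie between $2^{-\operatorname{poly}(L)}$ and $2^{\operatorname{poly}(L)}$, so only $\operatorname{poly}(L)$ iterates are kept.

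Consider a kept iterate that is not the first of its block, and a coordinate $j$. One iteration earlier, this coordinate lay in an interval already visited by a kept iterate of the block. One iteration changes it by a factor of at most $\exp(1/64)$, and $1.2\exp(1/64)<3/2$. So condition 2 holds, and the kept iterates together with $\mathbf z'$ form a certificate. ■

### 5.2 Equivalence with the $\mathcal P$-matrix LCP

A $\mathcal P$-*matrix* is a matrix whose principal minors are all positive.

**Theorem 15** *For every fixed $\beta\ge1$, solving $(\tilde\kappa,\tilde\kappa^\beta)$-regular instances is equivalent, under polynomial-time Turing reductions, to solving rational LCPs whose matrix is promised to be a $\mathcal P$-matrix.*

**Proof:** A $\mathcal P$-matrix LCP has an interior point, which linear programming finds. Scaling the rows makes this point a $1$-center and preserves the $\mathcal P$-property. The centers of such an LCP exist for all $\mu>0$, are unique, and form a continuous curve [12]. The handicap of a rational $\mathcal P$-matrix of encoding length $L'$ is at most $2^{O(L')}$ [5, Proposition 3.2]. With this bound as $\tilde\kappa$, Proposition 3 shows that the instance is regular for every radius.

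Conversely, take a $(\tilde\kappa,\tilde\kappa)$-regular instance and a rational $\mathbf z\in\mathcal F^0$ with $\delta(\mathbf z,\mathbf z(\mu))\le0.01$. We compute such a point for $\mu^+=(1-\omega)\mu$ by solving one $\mathcal P$-matrix LCP. After $\operatorname{poly}(L)$ of these steps, Lemma 16 gives a solution.

Put $\Omega=\ln(1+\tilde\kappa)-0.1$. By (14), $\delta(\mathbf z,\mathbf z(\mu^+))\le\Omega$. We approximate the geometric mean by a hyperbolic version of the folding of Ben-Tal and Nemirovski [3]. Let $b=\operatorname{poly}(L)$ be large, and choose rationals $\lambda_j\ge1$ with $|\ln\lambda_j-2^{-j}\Omega|\le4^{-b}$. Apply the maps
$$(\alpha,\alpha')\mapsto\big(\max(\alpha,\alpha')/\lambda_j,\ \lambda_j\min(\alpha,\alpha')\big),\qquad j=1,\dots,b,$$
in turn, and let $g(\alpha,\alpha')$ be the sum of the two final numbers.

For positive arguments, the $j$th map preserves the product and replaces $t=\frac12|\ln(\alpha/\alpha')|$ by $|t-\ln\lambda_j|$. So if $t\le\Omega$ at the start, then
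$$g(\alpha,\alpha')=2\sqrt{\alpha\alpha'}\,\cosh t_b,\qquad 0\le t_b\le2^{-b}\Omega+b\,4^{-b}. \tag{15}$$
Let $v_i$ be a rational number within $2^{-b}$ of $2\sqrt{\mu^+/(x_is_i)}$, and consider the system
$$\mathbf s'=M\mathbf x'+\mathbf q,\qquad g(x_i'/x_i,\ s_i'/s_i)=v_i\quad(1\le i\le n). \tag{16}$$

Realize each map by one gate, using $\min(\alpha,\alpha')=\alpha+\alpha'-\max(\alpha,\alpha')$. Linearize the gates as in (7), with $f=0$ and arbitrary weights in $[0,1]$. Each map then becomes a doubly stochastic matrix followed by $\operatorname{diag}(1/\lambda_j,\lambda_j)$. Hence the linearized $g$ has positive coefficients $g_1,g_2$ with
$$g_1g_2\ge1,\qquad \tfrac12|\ln(g_1/g_2)|\le\sum_j\ln\lambda_j\le\Omega+0.01 .$$
Up to row scaling, the linearization of (16) is therefore the Newton system at the pair with coordinates $x_i\sqrt{g_2/g_1}$ and $s_i\sqrt{g_1/g_2}$. This pair is within distance $\ln(1+\tilde\kappa)$ of $\mathbf z(\mu)$. So every linearization is nonsingular and satisfies (5) with $\bar\chi$.

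Using the linearization with all weights zero, we can solve (16) for $\mathbf x'$ in terms of the gate variables. What remains is an LCP in these variables, with some matrix $M'$. Nonsingularity of all linearizations means that $\det(I-\Theta+\Theta M')\ne0$ for every diagonal $\Theta$ with entries in $[0,1]$. This determinant is $1$ at $\Theta=0$, so it is always positive. Its values at $0/1$ diagonals are the principal minors of $M'$. Hence $M'$ is a $\mathcal P$-matrix.

Solving this LCP gives a solution $\mathbf z'$ of (16). The difference $\mathbf z'-\mathbf z(\mu^+)$ satisfies the linearized system whose weights are the secant slopes of the gates. By (15), its right-hand side has size at most $2^{-b}\operatorname{poly}(L)$. By (5), the relative error of $\mathbf z'$ is at most $2^{-b}\operatorname{poly}(L,\tilde\kappa)$, which is below $0.001$ for a suitable $b$. Lemma 17, applied to $\mathbf z(\mu^+)$, allows us to round $\mathbf x'$ to a fixed polynomial number of digits. This completes the step. ■

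## 6 Summary

Illés, Nagy and Terlaky [9] observed that IPMs use the $\mathcal P_*(\kappa)$ property only locally. For LCPs with a well centered starting point, we have measured what this local information is worth. If estimate (4) holds within relative distance $r\le1$ of the central path, the LCP can be solved in time $\min\{\tilde\kappa,\sqrt{\tilde\kappa}/r\}\operatorname{poly}(L)$. Under SETH the exponent of $\tilde\kappa$ is optimal for $r=0$ and for $r=\tilde\kappa^\beta$ with $\beta\le0$. NP-hardness persists for all $\beta<1/2$, an EP theorem appears at $\beta=1/2$, and from $\beta=1$ on the problem is equivalent to the $\mathcal P$-matrix LCP.

For $0<\beta<1/2$ we have not closed the gap between the exponents $1/2-\beta$ and $1/2$. The complexity of sufficient LCPs also remains open.

## 7 Appendix

Both lemmas hold for arbitrary rational $M$ and $\mathbf q$. The first is standard.

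**Lemma 16** *There is a number $\mu_{\min}=2^{-\operatorname{poly}(L)}$ such that a solution of (1) can be computed in polynomial time from any rational $\mathbf z\in\mathcal F^0$ with $\mathbf{xs}\le2\mu_{\min}\mathbf e$.*

**Proof:** Choose $\mu_{\min}$ so that every nonzero coordinate of every vertex of the feasible polyhedron exceeds $n\sqrt{2\mu_{\min}}$. For each $i$ select the smaller of $x_i$ and $s_i$, and minimize the sum of the selected variables over the polyhedron. The optimum is at most $n\sqrt{2\mu_{\min}}$ and is attained at a vertex, so it is zero. ■

**Lemma 17** *If $\mathbf z\in\mathcal F^0$, $\operatorname{err}(\mathbf z,\mu)\le1/2$ and $\chi(\mathbf z)\le\bar\chi$, then $\|\ln\mathbf z\|_\infty\le\operatorname{poly}(L,|\ln\mu|)$.*

**Proof:** Let $A=[-M\ \ I]$. There is an $H=2^{\operatorname{poly}(L)}$, depending only on $M$ and $\mathbf q$, such that for every index set $\mathcal J$:

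1. there is a $\boldsymbol\zeta$ with $A\boldsymbol\zeta=\mathbf q$, $\boldsymbol\zeta_{\mathcal J}=\mathbf z_{\mathcal J}$ and $\|\boldsymbol\zeta\|_\infty\le H(1+\|\mathbf z_{\mathcal J}\|_\infty)$;
2. if $\|\mathbf z_{\mathcal J}\|_\infty<1/H$, there is a $\boldsymbol\zeta'\in\ker A$ with $\boldsymbol\zeta'_{\mathcal J}=\mathbf z_{\mathcal J}$ and $\|\boldsymbol\zeta'\|_\infty\le H\|\mathbf z_{\mathcal J}\|_\infty$.

Both statements follow from Cramer's rule. For the second, note that the projection of $\{\boldsymbol\zeta:A\boldsymbol\zeta=\mathbf q\}$ to the coordinates in $\mathcal J$ either contains the origin or has distance at least $1/H$ from it. In the former case it equals the projection of $\ker A$.

Put $\Gamma=17\bar\chi nH$ and $b_0=\max\{1,2\mu\}$. It suffices to show that no coordinate exceeds $b_0\Gamma^{n+1}$, since $x_is_i\ge\mu/2$ then gives the lower bound. Suppose that one does. By the pigeonhole principle there is a $b=b_0\Gamma^j$, $0\le j\le n$, such that no $\max(x_i,s_i)$ lies in $(b,b\Gamma]$.

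Call the coordinates above $b\Gamma$ *large*, and their partners *small*. Small coordinates are below $2\mu/(b\Gamma)<1/H$. The remaining coordinates lie in $[\mu/(2b),b]$. Apply statement 1 to the coordinates that are not large, and statement 2 to the small ones.

The direction $\Delta\mathbf z=\mathbf z-\boldsymbol\zeta-\boldsymbol\zeta'$ has $\Delta z_j/z_j=-1$ on the small coordinates. This ratio is within $4H/\Gamma$ of $1$ on the large coordinates, and within $4H/\Gamma$ of $0$ on the others. Hence
$$\|\mathbf w\|\ge\sqrt{\mu/2},\qquad \bar\chi\|\mathbf p\|\le\bar\chi\sqrt{2\mu n}\,\frac{8H}\Gamma<\sqrt{\mu/2},$$
which contradicts $\chi(\mathbf z)\le\bar\chi$. ■
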